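# What Normalizing Flows Learn from Minibatch Probability Paths on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

CNF Matching trains a continuous normalizing flow by minimizing the probability path divergence (PPD) to a kernel mixture built on the current minibatch. Its gradients are known to be biased. We ask which density the minimizer of the biased loss generates, and answer this for the quadratic PPD and every smooth positive data density on a closed $d$-dimensional submanifold. With batch size $m$ and a narrow final kernel, the error has order $m^{-2/(d+2)}$. Its leading term is explicit and nonlocal: it is a fractional power of a weighted Laplacian applied to the reciprocal of the data density. Outside an explicit exceptional family of densities, tuning the final bandwidth does not improve this order. A fixed mixture of two kernels, depending only on $d$, cancels the leading term for all densities. On the two-dimensional sphere it reduces the total variation error from order $m^{-1/2}$ to $O(\log m/m)$.

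## 1 Introduction

Continuous Normalizing Flows (CNFs; Chen et al., 2018) generate data by moving a simple distribution along a learned vector field. Ben-Hamu et al. (2022) introduced CNF Matching (CNFM), which trains this field on a manifold without solving an ODE. One prescribes a path of densities from noise to data and minimizes the Probability Path Divergence (PPD), a moment of the residual of the logarithmic continuity equation. The PPD bounds standard divergences between the prescribed and generated densities.

The ideal path smooths the unknown data density with a shrinking kernel. In training it is replaced by a kernel mixture over the current batch of $m$ points. The PPD is nonlinear in the path, so averaging over batches does not recover the ideal loss. Ben-Hamu et al. list this bias as a limitation, and Lipman et al. (2023) cite it as a motivation for Flow Matching. To our knowledge, the following question has not been studied: *with unlimited data, capacity and training, but batches of size $m$, which density does CNFM generate?*

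This work answers the question for the quadratic PPD, which Ben-Hamu et al. use in their likelihood benchmarks. Let $\rho$ be the data density and $q$ the generated density. For their kernel, with a small final bandwidth, we prove
$$
q=\rho-c_d\,m^{-\frac{2}{d+2}}\,\rho\,A^{\frac{d}{d+2}}(1/\rho)+o\big(m^{-\frac{2}{d+2}}\big)\quad\text{in }L^1,
\qquad Af=-\frac1\rho\operatorname{div}(\rho^2\nabla f),
$$
with an explicit $c_d>0$. The full statement is uniform in the final bandwidth and covers mixtures of kernels. It has three consequences:

(i) The bias decays more slowly than the $1/m$ of a fixed-bandwidth ratio estimator, in every dimension.

(ii) Tuning the bandwidth cancels the leading term only if $\rho$ is a constant plus a single Laplace eigenfunction.

(iii) A mixture of two kernels cancels the leading term for every $\rho$, with the loss and batch size unchanged.

Earlier work is discussed in Section 4, after the results.

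## 2 Preliminaries

Let $\mathcal M\subset\mathbb R^N$ be a smooth, compact, connected submanifold without boundary, of dimension $d\ge1$ and volume $|\mathcal M|$. Integrals on $\mathcal M$ use the induced volume, and $|x-y|$ is the ambient distance. We write $\|\cdot\|_1$ and $\|\cdot\|$ for the $L^1$ and $L^2$ norms, and $\operatorname{div}_p v=p^{-1}\operatorname{div}(pv)$.

The data density $\rho$ is smooth and positive. The operator $A$ is elliptic, nonnegative and self-adjoint on $L^2(\rho)$. It has discrete spectrum, and its kernel consists of the constants. Put
$$
h=\frac{\Delta\rho}{\rho}=A(1/\rho),\qquad \beta=\frac2{d+2}.
$$

**Kernels.** Fix finitely many weights $\nu_j>0$ and scales $a_j>0$ with $\sum\nu_j=\sum\nu_ja_j=1$. The kernel of bandwidth $\tau$ is
$$
k_\tau(x|y)=\sum_j\nu_j\frac{e^{-|x-y|^2/(2a_j\tau)}}{Z_{a_j\tau}(y)},\qquad Z_\tau(y)=\int e^{-|x-y|^2/(2\tau)}dx .
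$$
The *standard kernel* has one component. It is the restricted Gaussian of Ben-Hamu et al., and on a unit sphere it is the von Mises–Fisher (vMF) kernel with concentration $\kappa=1/\tau$. The Euclidean profile of $k_\tau$ is the density $K=\sum\nu_j\mathcal N(0,a_jI_d)$. Define
$$
\alpha=\frac1d\int_{\mathbb R^d}|\nabla K|^2,\qquad \gamma=\frac{\int|z|^2|\nabla K|^2}{\int|\nabla K|^2}. \tag{1}
$$
For the standard kernel, $\alpha=\frac12(4\pi)^{-d/2}$ and $\gamma=1+d/2$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\mathcal M,\rho,\nu_j,a_j$.

**Paths.** For a batch $B=(y_1,\dots,y_m)$ drawn i.i.d. from $\rho$, the batch path and the ideal path are
$$
p^B_\tau(x)=\frac1m\sum_{i=1}^m k_\tau(x|y_i),\qquad p_\tau=\mathbb E\,p_\tau^B .
$$
The concentration $\kappa=1/\tau$ follows a smooth schedule with $\kappa(0)=0$, $\kappa'>0$ and $\kappa(1)=1/\tau_1$. Both paths therefore start at the uniform density and end at bandwidth $\tau_1$.

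We use Laplace's method in the following standard form (cf. Coifman and Lafon, 2006). For smooth $f$, the function $(2\pi\tau)^{-d/2}\int e^{-|x-y|^2/(2\tau)}f(y)dy$ extends smoothly in $(\tau,x)$ to $\tau=0$. It equals $f+\tau(\frac12\Delta f+e_{\mathcal M}f)+O(\tau^2)$, where $e_{\mathcal M}$ depends only on $\mathcal M$. Smooth dependence on parameters is preserved. Dividing by $Z_\tau$ cancels $e_{\mathcal M}$, so $p_\tau$ is smooth up to $\tau=0$ and
$$
p_\tau=\rho+\tfrac\tau2\Delta\rho+O(\tau^2). \tag{2}
$$
In particular, the $p_\tau$ are uniformly bounded above and below, and they satisfy a uniform Poincaré inequality.

**Definition 1.** The *expected minibatch PPD* of a smooth time-dependent vector field $v$ is
$$
L_m(v)=\mathbb E_B\int_0^1\!\!\int\big|\partial_t\log p^B+\langle\nabla\log p^B,v\rangle+\operatorname{div}v\big|^2\,p^B\,dx\,dt .
$$

Training with fresh batches is stochastic gradient descent on $L_m$.

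## 3 The density generated by minibatch matching

We first reduce the minimization of $L_m$ to an elliptic equation at each time. We then solve this equation for large batches and use the solution to design the target path.

### 3.1 The optimality equation

Any of $t,\kappa,\tau$ can serve as the time variable, with derivative $\partial$. A change of variable multiplies $\partial$, $v$ and the residual by a common factor. It does not affect the flow of the minimizer.

Let $w=p^B/p$, and let $r=\partial\log p+\operatorname{div}_pv$ be the residual for the ideal path. Note that $\int rp=0$. The batch residual is $r+(\partial w+\langle v,\nabla w\rangle)/w$. Since $\mathbb Ew\equiv1$, the cross term in its square has zero mean against $p^B=pw$. The loss at a fixed time is therefore
$$
J(v)=\int\big(r^2+\Pi(v)\big)p,\qquad \Pi(v)=\mathbb E\frac{(\partial w+\langle v,\nabla w\rangle)^2}{w}. \tag{3}
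$$
Up to a term independent of $v$, we have $\Pi(v)=\langle v,Gv\rangle+2\langle b,v\rangle$, where
$$
G=\mathbb E\frac{\nabla w\,\nabla w^T}{w},\qquad b=\mathbb E\frac{\partial w\,\nabla w}{w}.
$$

**Lemma 1.** *For all $m\ge1$ and $\tau_1>0$, $L_m$ has a unique smooth minimizer $v$. At each $\kappa>0$, the matrix $G$ is positive definite, $v$ minimizes $J$, and*
$$
\nabla r=Gv+b. \tag{4}
$$

The proof is in Appendix A. From now on $v$ is this minimizer, and $q$ is the final density it generates from the uniform prior.

### 3.2 The bias formula

Our error term is
$$
\delta_m=\int_0^1\frac{d\tau}{1+m\tau^{d/2}}\asymp
\begin{cases}1/m& d=1,\\ \log(1+m)/m& d=2,\\ m^{-2/d}& d\ge3.\end{cases}
$$
In every dimension, $\delta_m=o(m^{-\beta})$.

**Theorem 1.** *Uniformly in $m\ge1$ and $\tau_1>0$,*
$$
\Big\|\,q-p_{\tau_1}+\frac{\gamma-1}{2}\,\rho\int_{\tau_1}^\infty\Big(I+\frac m\alpha\tau^{1+d/2}A\Big)^{-1}h\,d\tau\,\Big\|_1\lesssim\delta_m. \tag{5}
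$$
*In particular, in $L^1$,*
$$
q=\rho-c_K\,m^{-\beta}\rho\,A^{1-\beta}(1/\rho)+O(\tau_1+\delta_m),\qquad
c_K=\frac{\gamma-1}{2}\,\alpha^\beta\frac{\pi\beta}{\sin\pi\beta}. \tag{6}
$$

For the standard kernel $c_K>0$, so the leading term in (6) is nonzero unless $\rho$ is uniform. Its integral against $1/\rho$ is $-c_Km^{-\beta}\langle\rho^{-1},A^{1-\beta}\rho^{-1}\rangle_{L^2(\rho)}$, which is then negative. In this sense the model removes mass from regions where data are rare.

The proof rests on a description of the penalty $\Pi$ and of its pointwise minimizer $v^\circ=-G^{-1}b$. Use $\tau$ as the time variable, and set
$$
n=m\tau^{d/2},\qquad \Lambda=\frac{n\tau}{\alpha},\qquad \varepsilon=\tau+\frac1{1+n}.
$$
Up to constants, $n$ is the expected number of batch points within one kernel width of a given point.

**Lemma 2.** *There is $\tau_0\in(0,1]$ such that, for $m\ge6$ and $\tau\le\tau_0$:*

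*(i) all eigenvalues of $G$ are $\asymp\dfrac1{\tau(1+n)}$;*

*(ii) $\|v^\circ+\frac\gamma2\nabla\log\rho\|_{C^1}\lesssim\varepsilon$;*

*(iii) if $n\ge1$, then $G^{-1}=\Lambda\rho\,(I+O(\varepsilon))$.*

Lemma 2 is proved in Appendix B. It explains the exponent in Theorem 1. By (2), the ideal path is generated to first order by $-\frac12\nabla\log\rho$, whereas the penalty favors $-\frac\gamma2\nabla\log\rho$. The penalty prevails when $G\gtrsim I$, that is, when $\tau\lesssim m^{-\beta}$.

We now prove Theorem 1. We may assume $m\ge6$, since the left side of (5) is bounded. At each time let $u$ be the gradient field solving $\operatorname{div}_pu=-\partial\log p$. It has zero residual, and the Poincaré inequality gives $\|u\|\lesssim\|\partial\log p\|$.

**Wide kernels, $\tau\ge\tau_0$.** In this paragraph only, the time variable is $\kappa\in[0,1/\tau_0]$. Here $w$ is bounded below, and its first derivatives are averages of $m$ bounded, centered, independent variables. Hence $\operatorname{tr}G\lesssim1/m$ and $J(v)\le J(u)\lesssim1/m$. By (4) and Cauchy–Schwarz, $|\nabla r|^2\le\Pi(v)\operatorname{tr}G$. The Poincaré inequality then gives $\|r\|\lesssim1/m$. The time integral of $\|r\|$ does not depend on the time variable, so
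$$
\int_{\max(\tau_0,\tau_1)}^\infty\|r_\tau\|\,d\tau\lesssim\frac1m. \tag{7}
$$

**Narrow kernels, $\tau\le\tau_0$.** Up to a term independent of $v$, the penalty is $\langle v-v^\circ,G(v-v^\circ)\rangle$. Thus $J(v)\le J(u)$ and Lemma 2(i) give $\|v-v^\circ\|\lesssim\|u-v^\circ\|$, and so
$$
\|v_\tau\|\lesssim1. \tag{8}
$$
Let $r^\circ$ be the residual of $v^\circ$. By Lemma 2(ii) and the smoothness of $p_\tau$ in (2), we have $r^\circ=\frac{1-\gamma}2h+O(\varepsilon)$ pointwise. Equation (4) says $v=v^\circ+G^{-1}\nabla r$. Therefore, for every smooth $f$,
$$
\int\big(rf+\langle G^{-1}\nabla r,\nabla f\rangle\big)p=\int r^\circ fp. \tag{9}
$$
We compare $r$ with
$$
r^*_\tau=\tfrac{1-\gamma}2(I+\Lambda A)^{-1}h .
$$
Since $\int h\rho=0$, the spectral gap of $A$ gives $\|A^jr^*\|\lesssim(1+\Lambda)^{-1}$ for each fixed $j$. Elliptic regularity and Sobolev embedding yield
$$
\|r^*\|_{C^1}\lesssim(1+\Lambda)^{-1} \tag{10}
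$$
for all $\tau>0$. We claim that, for $\tau\le\tau_0$,
$$
\|r_\tau-r^*_\tau\|\lesssim\frac1{1+n}. \tag{11}
$$

Taking $f=r$ in (9) gives $\|r\|\lesssim1$, which proves (11) when $n<1$. Suppose $n\ge1$ and put $e=r-r^*$. The function $r^*$ satisfies
$$
\int r^*f\rho+\Lambda\int\rho^2\langle\nabla r^*,\nabla f\rangle=\tfrac{1-\gamma}2\int hf\rho .
$$
Subtract this from (9), and use $p=\rho+O(\tau)$, Lemma 2(iii) and (10). The result is
$$
\Big|\int\big(ef+\langle G^{-1}\nabla e,\nabla f\rangle\big)p\Big|\lesssim\varepsilon\Big(\|f\|+\frac{\Lambda}{1+\Lambda}\|\nabla f\|\Big).
$$
Choose $f=e-\int ep$ and let $H^2=\|f\|^2+\Lambda\|\nabla f\|^2$. The left side is $\gtrsim H^2$ by Lemma 2(i). The Poincaré inequality gives $\|f\|\lesssim H/\sqrt{1+\Lambda}$, so the right side is $\lesssim\varepsilon H/\sqrt{1+\Lambda}$. Consequently
$$
\|f\|\lesssim\frac{\varepsilon}{1+\Lambda}\lesssim\frac{\tau+1/n}{1+n\tau}=\frac1n .
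$$
Finally, $\int ep=-\int r^*(p-\rho)=O(\tau/(1+\Lambda))=O(1/n)$. This proves (11).

**Transport of the residual.** Let $\Phi_\tau$ be the flow map of $v$ from bandwidth $\tau$ to $\tau_1$. Push-forward by $\Phi_\tau$ preserves the $L^1$ norm. For any smooth path of signed densities $\mu_\tau$,
$$
\partial_\tau(\Phi_{\tau*}\mu_\tau)=\Phi_{\tau*}\big(\partial_\tau\mu_\tau+\operatorname{div}(\mu_\tau v_\tau)\big). \tag{12}
$$
Taking $\mu=p$ gives
$$
q-p_{\tau_1}=\int_{\tau_1}^\infty\Phi_{\tau*}(p_\tau r_\tau)\,d\tau. \tag{13}
$$
Next take $\mu_\sigma=fp_\sigma$ for a fixed smooth $f$. The source in (12) is then $p_\sigma(fr_\sigma+\langle\nabla f,v_\sigma\rangle)$. By (2), (8) and $\|r_\sigma\|\lesssim1$,
$$
\|\Phi_{\tau*}(fp_\tau)-f\rho\|_1\lesssim\tau\|f\|_{C^1}\qquad(\tau_1\le\tau\le\tau_0).
$$
Apply this with $f=r^*_\tau$. Together with (10) and (11), it gives
$$
\|\Phi_{\tau*}(p_\tau r_\tau)-\rho r^*_\tau\|_1\lesssim\frac1{1+n}+\frac{\tau}{1+n\tau}\lesssim\frac1{1+n}.
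$$
The integral of this bound over $\tau\le\tau_0$ is $O(\delta_m)$. Over $\tau\ge\tau_0$, the integrals of $\|r_\tau\|$ and $\|r_\tau^*\|$ are $O(1/m)$, by (7) and (10). Substituting into (13) proves (5).

Replacing $\tau_1$ by $0$ in both $p_{\tau_1}$ and the integral in (5) costs $O(\tau_1)$. Formula (6) now follows from $h=A(1/\rho)$ and
$$
\int_0^\infty\frac{d\tau}{1+c\,\tau^{1/\beta}}=c^{-\beta}\frac{\pi\beta}{\sin\pi\beta},
$$
applied on each positive eigenspace of $A$. $\square$

### 3.3 Choosing the target path

**Bandwidth.** Stopping at a wider kernel smooths the density, which might offset the minibatch bias. The next theorem determines when it does.

**Theorem 2.** *Use the standard kernel, and let $\rho$ be nonuniform. For every sufficiently small fixed $\tau_*>0$, the limit*
$$
\lim_{m\to\infty}m^{\beta}\inf_{0<\tau_1\le\tau_*}\|q-\rho\|_1
$$
*exists and is finite. It is zero if and only if $\rho-1/|\mathcal M|$ is an eigenfunction of $\Delta$. On spheres and their products, the restriction $\tau_1\le\tau_*$ can be dropped.*

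*Proof.* Write $\tau_1=\theta m^{-\beta}$. By (2) and (5),
$$
q-\rho=m^{-\beta}\rho\,F_\theta(A)h+O(\tau_1^2+\delta_m),\qquad
F_\theta(\lambda)=\frac\theta2-\frac d4\int_\theta^\infty\frac{d\sigma}{1+\lambda\sigma^{1/\beta}/\alpha}.
$$
Since $\Delta\rho\ne0$, we have $\|p_{\tau_1}-\rho\|_1\gtrsim\tau_1$ for $\tau_1\le\tau_*$. Also, (5) gives $\|q-p_{\tau_1}\|_1\lesssim m^{-\beta}$ for all $\tau_1$. Hence only bounded $\theta$ matter in the infimum, and the limit equals $\min_{\theta\ge0}\|\rho F_\theta(A)h\|_1$.

Each $F_\theta$ is strictly increasing in $\lambda>0$. Thus $F_\theta(A)h=0$ forces $Ah=\lambda h$ for a single $\lambda>0$. Conversely, for each $\lambda>0$ the function $\theta\mapsto F_\theta(\lambda)$ changes sign, so it has a zero. The equation $Ah=\lambda h$ says that $h-\lambda/\rho$ is constant. Integrating against $\rho$ identifies the constant and gives the equivalent equation $\Delta\rho=-\lambda|\mathcal M|(\rho-1/|\mathcal M|)$.

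On spheres and their products, $k_\tau$ is symmetric and positive, so $\max p_\tau<\max\rho$. By compactness in $\kappa$, the distance $\|p_\tau-\rho\|_1$ is bounded below for $\tau\ge\tau_*$. These bandwidths therefore do not affect the limit. $\square$

**Kernel shape.** The coefficient $\gamma-1$ in (5) does not depend on the data. We call a kernel *balanced* if $\gamma=1$.

**Theorem 3.** *For every $d$ there is $a\in(0,1)$ such that the kernel with weights $(\frac12,\frac12)$ and scales $(a,2-a)$ is balanced. With a balanced kernel, for every $\mathcal M$ and $\rho$ as in Section 2,*
$$
\sup_{\tau_1>0}\|q-p_{\tau_1}\|_1\lesssim\delta_m,\qquad \|q-\rho\|_1\lesssim\tau_1+\delta_m .
$$

*Proof.* Evaluating the Gaussian integrals in (1) gives
$$
\gamma=(d+2)\,\frac{\sum_{i,j}\nu_i\nu_j\,a_ia_j\,(a_i+a_j)^{-d/2-2}}{\sum_{i,j}\nu_i\nu_j\,(a_i+a_j)^{-d/2-1}}. \tag{14}
$$
At $a=1$ this equals $1+d/2$. As $a\to0$, the numerator has order $a^{-d/2}$ and the denominator has order $a^{-d/2-1}$, so $\gamma\to0$. By continuity, $\gamma=1$ for some $a$. The bounds follow from Theorem 1. $\square$

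The balanced path is as tractable as the standard one. Sampling needs one extra coin flip, and the log density is a log-sum-exp of $2m$ terms. The number of network evaluations is unchanged.

## 4 Previous works

### 4.1 Relations to CNF Matching and Flow Matching

The PPD, the restricted Gaussian paths and their batch approximation are due to Ben-Hamu et al. (2022). Their divergence bounds concern a fixed target path. Flow Matching (Lipman et al., 2023) and its Riemannian version (Chen and Lipman, 2024) avoid minibatch bias by regressing on velocities. They use a different loss and do not describe the minimizer of the biased one.

Huang et al. (2025) return to the continuity residual in order to control total variation. Their conditional divergence loss is the PPD with exponent one and a batch of one point. They also express the density error by Duhamel's formula, as we do in (13). Their bound is in terms of the value of the loss, which includes the sampling fluctuation. Theorem 1 identifies the signed error of the minimizer, which is what makes the lower bound of Theorem 2 and the cancellation of Theorem 3 possible.

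### 4.2 Relations to sampled residuals and kernel estimators

Squaring a sampled residual adds a variance penalty. This is the double-sampling problem of reinforcement learning (Baird, 1995), and it also arises in physics-informed networks (Saleh et al., 2023; Hu et al., 2023). Equation (3) is an instance of this idea. For kernel-weighted means in drifting models, Zhang et al. (2026) compute and correct a subsampling bias of order $1/m$. The argument for (7) gives the same order at a fixed bandwidth. Our contribution is an expansion that is uniform as the bandwidth vanishes, including bandwidths at which the batch kernels no longer overlap.

The operator $A$ is known as a continuum limit of unnormalized graph Laplacians (Hein et al., 2007). Combining bandwidths to cancel a bias term is classical (Schucany and Sommers, 1977). There the aim is to remove the second moment of the kernel, which requires negative weights. The condition $\gamma=1$ can be met with positive weights, as a probability path requires.

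## 5 Example: the two-dimensional sphere

For the vMF path on $\mathcal S^2$, formula (6) reads
$$
q=\rho-\sqrt{\frac{\pi}{128\,m}}\;\rho\,A^{1/2}(1/\rho)+O\Big(\frac1{\kappa_1}+\frac{\log m}{m}\Big),\qquad \kappa_1=1/\tau_1 .
$$
The Earth and climate experiments of Ben-Hamu et al. use $m=1000$ and $\kappa_1=55{,}000$, so their final bandwidth is far below $m^{-1/2}$.

To balance the kernel, put $P=a(2-a)$. For $d=2$, formula (14) becomes $\gamma=2P(1+P^2)/(2-P+P^2)$. Thus $\gamma=1$ exactly when $2P^3-P^2+3P-2=0$, which gives $a\approx0.393$. The balanced kernel is
$$
\tfrac12\,\mathrm{vMF}\big(y,\kappa/a\big)+\tfrac12\,\mathrm{vMF}\big(y,\kappa/(2-a)\big).
$$
Outside the exceptional family of Theorem 2, the best bandwidth for a single vMF kernel gives error $\Theta(m^{-1/2})$. The balanced kernel gives $O(\log m/m)$ for every $\kappa_1\ge m$.

## 6 Limitations and Future Work

The results concern the exact minimizer over smooth fields, with fresh batches and PPD exponent two. They do not cover other exponents, noncompact manifolds or densities that vanish. We have not tracked the dependence of the error constants on $d$ or $\rho$, and we report no training experiments. We also do not claim that $\delta_m$ is the best rate attainable by kernel design.

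## 7 Conclusions

We identified the density generated by the minimizer of the quadratic minibatch PPD, up to an error of order $\delta_m$. With the standard path and a narrow final kernel, its leading bias is a fractional Laplacian term of order $m^{-2/(d+2)}$. Tuning the bandwidth removes this term only for an exceptional family of densities. A mixture of two kernels removes it for all smooth positive densities.

## A Proof of Lemma 1

Use $\kappa$ as the time variable. Since $w=1$ at $\kappa=0$, we can write $w=1+\kappa\omega$ with $\omega$ smooth in $(\kappa,x,B)$. Then
$$
G=\kappa^2\hat G,\qquad \hat G=\mathbb E\frac{\nabla\omega\nabla\omega^T}{w},\qquad b=\kappa\nabla F+\kappa^2\hat b .
$$
Here $\hat b$ is smooth, and $F$ is $\frac12\mathbb E\omega^2$ minus its mean under $p$.

We first show that $\hat G$ is positive definite for every $\kappa\ge0$. Let $\xi\in T_x\mathcal M$ be a null vector. By continuity and positivity of $\rho$, we have $\langle\xi,\nabla\omega\rangle=0$ for every batch. Taking $y_1=\dots=y_m=y$ shows that $\kappa^{-1}\langle\xi,\nabla_x\log k(x|y)\rangle$ does not depend on $y$. This quantity, extended continuously to $\kappa=0$, is a positive multiple of $\langle\xi,y-x\rangle$. It vanishes at $y=x$, hence for all $y$, which forces $\xi=0$.

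Now consider the equation
$$
\kappa^2\eta+\int\eta p-\operatorname{div}_p(\hat G^{-1}\nabla\eta)=\partial_\kappa\log p-\kappa F-\operatorname{div}_p(\hat G^{-1}\hat b).
$$
The left side is a smooth family of coercive elliptic operators, including at $\kappa=0$. The solution $\eta$ therefore exists and is smooth in $(\kappa,x)$. The right side has zero mean under $p$, so $\int\eta p=0$.

Set $v=\hat G^{-1}(\nabla\eta-\hat b)$. Its residual is $r=\kappa^2\eta+\kappa F$, so $\nabla r=Gv+b$. This is the Euler–Lagrange equation of $J$. For $\kappa>0$ the functional $J$ is strictly convex, so $v$ is its unique minimizer. Hence $\kappa'(t)v$ is the unique smooth minimizer of $L_m$. $\square$

## B Proof of Lemma 2

### B.1 Notation

Throughout, $m\ge6$ and $\tau\le\tau_0$, with $\tau_0$ sufficiently small. Let $s=\nabla\log\rho(x)$. Let $\xi$ be the projection of $y-x$ onto $T_x\mathcal M$, and put $z=\xi/\sqrt\tau$. The symbol $\mathsf P$ denotes a fixed power of $1+|x-y|/\sqrt\tau$. This power and the constant $c>0$ may change between occurrences.

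We need to carry one derivative through the estimates. Write $F(x,y)=O_1(a)$ if $|F|+|XF|\lesssim a$ for each fixed smooth vector field $X$ on $\mathcal M\times\mathcal M$ that is tangent to the diagonal. The constant may depend on $X$. For a function of $x$ alone, this bounds its value and its gradient. We use three rules.

- $O_1(a)\,O_1(a')=O_1(aa')$.
- A fixed smooth function vanishing to order $j$ on the diagonal is $O_1(|x-y|^j)$.
- $\int O_1(a)\,dy=O_1(\int a\,dy)$.

The last rule follows from $Y\!\int F\,dy=\int\big((Y_x+Y_y)F+F\operatorname{div}Y\big)dy$, valid for any vector field $Y$ on $\mathcal M$.

Define
$$
W=\frac{k_\tau(x|y)}{m\,p_\tau(x)},\qquad [f]_\lambda=m\int f\,We^{-\lambda W}\rho(y)\,dy,\qquad \varphi(\lambda)=\int e^{-\lambda W}\rho(y)\,dy .
$$
Then $[1]_0=1$, and $w=\sum_iW_i$, where the subscript means evaluation at $y_i$. We have $W=O_1(\mathsf PW)$ and $nW\lesssim e^{-c|x-y|^2/\tau}$. Consequently
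$$
[\mathsf P\,(nW)^\theta]_0\lesssim1\qquad\text{for each fixed }\theta>-1. \tag{15}
$$

Call $f$ *tame* if $f=O_1(\mathsf P)$, and *centered* if $[f]_0\equiv0$. Let $\vartheta_j$ be the fraction of $k_\tau(x|y)$ contributed by its $j$th component. The functions
$$
S=\sqrt\tau\,\nabla_x\log k_\tau=z\sum_j\frac{\vartheta_j}{a_j},\qquad U=\sqrt\tau\,\nabla_x\log W=S-[S]_0,\qquad V=\tau\,\partial_\tau\log W
$$
are tame. Differentiating $[1]_0=1$ shows that $U$ and $V$ are centered.

Let $\Gamma(f,g)=\mathbb E\big[(\sum W_if_i)(\sum W_ig_i)/w\big]$, applied componentwise to vectors. Then
$$
\tau G=\Gamma(U,U^T),\qquad \tau^{3/2}b=\Gamma(U,V). \tag{16}
$$
The identity $1/w=\int_0^\infty e^{-\lambda w}d\lambda$ and independence give
$$
\Gamma(f,g)=\int_0^\infty\Big([Wfg]_\lambda\,\varphi^{m-1}+\frac{m-1}{m}[f]_\lambda[g]_\lambda\,\varphi^{m-2}\Big)d\lambda. \tag{17}
$$

### B.2 Estimates uniform in the batch size

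Put $E_0(\lambda)=[\mathsf P]_{c\lambda}$ and $E_1(\lambda)=[\mathsf PW]_{c\lambda}$.

**Lemma 3.** *Let $g$ be tame and centered.*

*(a) If $[f]_\lambda=O_1(\eta E_0)$ and $[Wfg]_\lambda=O_1(\eta E_1)$ for a number $\eta>0$ and all $\lambda\ge0$, then $\Gamma(f,g)=O_1(\eta/(1+n))$. Every tame $f$ satisfies these hypotheses with $\eta=1$.*

*(b) If $f$ is tame and centered and $n\ge1$, then $\Gamma(f,g)=[Wfg]_0+O_1(n^{-2})$.*

*(c) $\Gamma(g,g)\gtrsim\frac n{1+n}[Wg^2]_0$.*

*Proof.* Let $\psi=m(1-\varphi)=[(1-e^{-\lambda W})/W]_0$. Since $W\lesssim1/n$ and $\psi$ increases with $\lambda$, we have $\psi\gtrsim\min(\lambda,n)$. Also $1-e^{-\lambda W}=O_1(\mathsf P\min(1,\lambda W))$. By (15), this gives $\psi=O_1(n(\lambda/n)^\theta)$ for $\theta=1$ and for $\theta=\frac14$. Since $m-3\ge m/2$, it follows that for $j\in\{m-1,m-2\}$,
$$
\varphi^j=\begin{cases}O_1(e^{-c\lambda})&\lambda\le n,\\ O_1\big(e^{-cn}(\lambda/n)^{1/4}\big)&\lambda\ge n.\end{cases}
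$$

For (a), first take $\lambda\le n$. Then $E_0\lesssim1$ and $E_1\lesssim1/n$. Centering gives $[g]_\lambda=[g(e^{-\lambda W}-1)]_0=O_1(\lambda/n)$. The integrand in (17) is therefore $O_1(\eta e^{-c\lambda}/n)$, and its integral over $[0,n]$ is $O_1(\eta/(1+n))$.

For $\lambda\ge n$, we use $[g]_\lambda=O_1(E_0)$ and the elementary bounds
$$
\int_0^\infty\Big(\frac\lambda n\Big)^{1/4}We^{-c\lambda W}d\lambda\lesssim(nW)^{-1/4},\qquad
\int_0^\infty\Big(\frac\lambda n\Big)^{1/4}e^{-c\lambda(W+W')}d\lambda\lesssim\frac{n}{(nW)^{5/8}(nW')^{5/8}} .
$$
By (15), they imply $\int_0^\infty(\lambda/n)^{1/4}(E_1+E_0^2)\,d\lambda\lesssim1+n$. The range $\lambda\ge n$ thus contributes $O_1(\eta(1+n)e^{-cn})$. This proves (a).

For (b), the same tail is $O_1(n^{-2})$. For $\lambda\le n$, expanding $e^{-\lambda W}$ and using (15) gives
$$
\psi=\lambda+O_1(\lambda^2/n),\qquad [Wfg]_\lambda=[Wfg]_0+O_1(\lambda/n^2),\qquad [f]_\lambda[g]_\lambda=O_1(\lambda^2/n^2).
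$$
Jensen's inequality gives $\varphi\ge e^{-\lambda/m}$, which is at least $e^{-1}$ because $\lambda\le n\le m$. Hence
$$
(m-1)\log\varphi=-\lambda+O_1\big((\lambda+\lambda^2)/n\big).
$$
Both $(m-1)\log\varphi$ and $-\lambda$ are at most $-c\lambda$, so $\varphi^{m-1}=e^{-\lambda}+O_1(e^{-c\lambda}/n)$. Substituting into (17) and using $[Wfg]_0=O_1(1/n)$ proves (b).

For (c), discard the nonnegative second term in (17) and use $\varphi^{m-1}\ge e^{-\lambda}$. This gives $\Gamma(g,g)\ge[g^2W/(1+W)]_0$. The claim follows from $W\lesssim1/n$. $\square$

### B.3 Cancellation in the mixed term

Applied directly to (16), Lemma 3 gives a bound on $b$ that is too large by a factor $\tau^{-1/2}$. We recover this factor by reflecting $y$ about $x$.

Near $x$, the manifold is a graph over $T_x\mathcal M$ with coordinate $\xi$. In this coordinate,
$$
|x-y|^2=|\xi|^2+Q_4(\xi)+O_1(|\xi|^5),\qquad dy=\big(1+Q_2(\xi)+O_1(|\xi|^3)\big)d\xi, \tag{18}
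$$
where $Q_j$ is a homogeneous polynomial of degree $j$ with coefficients smooth in $x$. By Section 2, $\log Z_\tau(y)-\frac d2\log(2\pi\tau)$ is $\tau$ times a smooth function of $(\tau,y)$.

Let $\chi=\chi_0(\tau^{1/10}z)$ on the graph neighborhood and $\chi=0$ elsewhere. Here $\chi_0$ is smooth, radial, compactly supported and equal to one on the unit ball. Where $\chi\ne1$ we have $|x-y|/\sqrt\tau\gtrsim\tau^{-1/10}$, so
$$
1-\chi=O_1(\tau^{3/2}\mathsf P). \tag{19}
$$
On the support of $\chi$, let $y^*$ be the point with coordinate $-\xi$, and put $F^*(x,y)=F(x,y^*)$. Call $F$ *almost even* if $F^*-F=O_1(\tau^{3/2}\mathsf P)$, and *almost odd* if the same bound holds for $F^*+F$.

By (18) and the form of $\log Z_\tau$, the logarithm of each kernel component is almost even, and so is its derivative $\tau\partial_\tau$. On the support of $\chi$, reflection changes this logarithm by at most $O(\tau)$. It follows that $V$ and the $\vartheta_j$ are almost even, and that $S$ is almost odd. It also follows that $W^*=W(1+\zeta)$, with $\zeta=O_1(\tau^{3/2}\mathsf P)$ and $|\zeta|\le\frac12$. Therefore, uniformly in $\lambda\ge0$,
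$$
e^{-\lambda W}-e^{-\lambda W^*}=\zeta\int_0^1\lambda We^{-\lambda W(1+\theta\zeta)}d\theta=O_1\big(\tau^{3/2}\mathsf Pe^{-c\lambda W}\big).
$$
By (18), the Jacobian of $y\mapsto y^*$ is $1+O_1(\tau^{3/2}\mathsf P)$.

Now split
$$
S=\sqrt\tau\,S_1+R_0,\qquad S_1=\langle s,z\rangle S,\qquad R_0=(1-\langle s,\xi\rangle)S .
$$
The Taylor expansion of $(1-\langle s,\xi\rangle)\rho(y)$ in $\xi$ has no linear term, so this function is almost even. Hence $R_0\rho(y)$ is almost odd. In the integrals defining $[R_0]_\lambda$ and $[WR_0V]_\lambda$, bound the part with $1-\chi$ by (19), and average the part with $\chi$ with its reflection. This gives
$$
[R_0]_\lambda=O_1(\tau^{3/2}E_0),\qquad [WR_0V]_\lambda=O_1(\tau^{3/2}E_1).
$$
In particular $[R_0]_0=O_1(\tau^{3/2})$, so both bounds also hold for $R=R_0-[R_0]_0$.

Set $U_1=S_1-[S_1]_0$, which is tame and centered. Then $U=\sqrt\tau\,U_1+R$. Lemma 3(a), with $\eta=\tau^{3/2}$, turns (16) into
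$$
\tau b=\Gamma(U_1,V)+O_1\Big(\frac\tau{1+n}\Big). \tag{20}
$$

### B.4 The leading terms

By (2) and (18), the following identities hold on the support of $\chi$, each up to an error $O_1(\tau\mathsf P)$:
$$
\frac{n\rho(x)W}{K(z)}=1,\qquad S=-\frac{\nabla K}{K},\qquad V=-\frac{d\,K+\langle z,\nabla K\rangle}{2K},\qquad \frac{\rho(y)\,dy}{\rho(x)\,\tau^{d/2}dz}=1+\sqrt\tau\langle s,z\rangle .
$$
In each integral below, the terms of order $\sqrt\tau$ are odd in $z$ and integrate to zero. The cutoff contributes only to the error, by (19). First,
$$
[S_1]_0=-\int\langle s,z\rangle\nabla K\,dz+O_1(\tau)=s+O_1(\tau).
$$
Next, using $U=S-\sqrt\tau\,s+O_1(\tau^{3/2})$,
$$
n\rho\,[WUU^T]_0=\int\nabla K\nabla K^Tdz+O_1(\tau)=\alpha I+O_1(\tau). \tag{21}
$$
Finally, since $K$ is radial,
$$
\begin{aligned}
n\rho\,[WU_1V]_0&=\frac12\int\big(\langle s,z\rangle\nabla K+sK\big)\big(d\,K+\langle z,\nabla K\rangle\big)dz+O_1(\tau)\\
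&=\frac s{2d}\int\big(d\,K+\langle z,\nabla K\rangle\big)^2dz+O_1(\tau)\\
&=\frac{\alpha\gamma}2\,s+O_1(\tau).
\end{aligned} \tag{22}
$$
The last step uses $2\int K\langle z,\nabla K\rangle=-d\int K^2$ and $\langle z,\nabla K\rangle^2=|z|^2|\nabla K|^2$.

We can now prove the three claims. By (16), (20) and Lemma 3(a), both $\tau G$ and $\tau b$ are $O_1(1/(1+n))$. For small $\tau_0$, Lemma 3(c) and (21) give the matching lower bound on $G$. This proves (i), and it also gives $G^{-1}=O_1(\tau(1+n))$.

For $n\ge1$, Lemma 3(b) with (20)–(22) gives
$$
\tau G=\frac{\alpha}{n\rho}I+O_1\Big(\frac\varepsilon n\Big),\qquad \tau b=\frac{\alpha\gamma}{2n\rho}\,s+O_1\Big(\frac\varepsilon n\Big).
$$
The first identity and (i) imply (iii). The two identities together give
$$
b-\frac\gamma2Gs=O_1\Big(\frac{\varepsilon}{\tau(1+n)}\Big).
$$
This bound also holds for $n<1$, since then $\varepsilon\ge\frac12$. Multiplying by $-G^{-1}$ gives $v^\circ+\frac\gamma2s=O_1(\varepsilon)$, which is (ii). $\square$
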